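# Computational Limits of Hypothesis Testing for Sticky Distributions of Phylogenetic Trees

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Billera-Holmes-Vogtmann Tree Spaces · 3 The Number of Trees Needed by a Two-Sample Test · 4 Two-Sample Testing in Polynomial Time · 5 Minimizing the Directional Derivative · 6 Discussion · A Proofs

**Abstract.** The Fréchet mean of a heterogeneous population of phylogenetic trees often sticks to the star tree. Lammers, Nye and Huckemann proposed to compare two such populations by the largest difference between the directional derivatives of their Fréchet functions. Lacking a way to maximize over all directions, they used directions taken from the data. We show that the obstacle lies in the testing problem itself. For trees with $N$ leaves, the test over all directions detects a difference $\delta$ from $N/\delta^2$ trees, up to a logarithm, and this is optimal. The two substitutes, and all tests based on pairwise distances, can need exponentially many trees. Our main theorem rules out every efficient replacement under standard hardness assumptions. For example, a polynomial-time test detecting differences $N^{-\varepsilon}$ from polynomially many trees would factor Blum integers. For statistical query tests we prove an unconditional lower bound $N^{\Omega(1/\sqrt\delta)}$. The reason is geometric: a single angle at the star tree can evaluate an arbitrary permutation branching program. For one sample, we prove that minimizing the directional derivative is NP-hard, although stickiness of the population mean can be certified in polynomial time from a nearly linear number of trees.

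## 1 Introduction

The tree space $\mathbb T_N$ of Billera, Holmes and Vogtmann (2001), or BHV space, consists of the rooted trees with $N$ labelled leaves and positive interior edge lengths. It is a Hadamard space, so the Fréchet function
$$F_P(S)=\frac12\int d^2(S,T)\,\mathrm dP(T)$$
of a distribution $P$ with finite variance has a unique minimizer, the Fréchet mean (Sturm, 2003). When the topologies vary strongly, this mean can be the star tree $\star$, and the sample mean can equal $\star$ from some sample size onward. This is called *stickiness* (Hotz et al., 2013; Barden and Le, 2018). The means of two such populations say nothing about how the populations differ.

Lammers, Tran Van, Nye and Huckemann (2023) suggested using the directional derivatives $\nabla_\sigma F_P(\star)$ instead. Lammers, Nye and Huckemann (2024), cited below as LNH, developed this into a methodology and applied it to brain artery trees and baboon gene trees. Two quantities are central to it:
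$$c(P)=\min_\sigma\nabla_\sigma F_P(\star),\qquad \Delta(P,Q)=\max_\sigma\big|\nabla_\sigma F_P(\star)-\nabla_\sigma F_Q(\star)\big|. \tag{1}$$
The first measures how strongly the mean sticks. The sample version of the second is their preferred two-sample statistic, and we call the resulting permutation test the *ideal test*. The directions $\sigma$ range over $(2N-3)!!$ orthants. LNH therefore search for local minima in the first problem. In the second they restrict $\sigma$ to the observed trees or the observed splits. They leave open whether a numerical method for the ideal test exists, and how much the restriction loses.

In Euclidean space, $\Delta$ is the distance between the two means. For data in the unit ball, a difference $\delta$ is then detected in linear time from $O(\delta^{-2})$ observations. We find that tree space instead has a gap between what is statistically possible and what is computationally possible.

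| Two-sample test, fixed small $\delta$ | Trees needed | Result |
|---|---|---|
| Ideal test | $O(N\log N)$ | Theorem 3.3 |
| Any test | $\Omega(N)$ | Theorem 3.3 |
| Observed directions or pairwise distances | $e^{\Omega(N)}$ | Proposition 3.4 |
| Any polynomial-time test, assuming hardness of noisy XOR | more than any prescribed $N^C$, once $\delta\le\delta(C)$ | Theorem 4.5 |

The main result is Theorem 4.5. It concerns all tests, whichever statistic they use. It rests on Theorem 4.2, which encodes a program as one tree and its input as another, so that the angle between the two trees gives the output. For a single population we show that computing $c$ is NP-hard (Theorem 5.1), while testing whether $c(P)$ is positive is tractable (Theorem 5.3).

Earlier theory for these derivatives keeps $N$ fixed. Lammers, Tran Van and Huckemann (2023) prove a central limit theorem for them, and Jaffe (2026) obtains precise asymptotics for the sticking time in codimension one. We know of no earlier minimax or hardness results for the problems in (1).

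Several ideas come from other fields. Statistical-computational gaps are familiar from sparse principal components (Berthet and Rigollet, 2013), and cryptographic lower bounds for learning from Kearns and Valiant (1994). Our encoding adapts two devices to BHV geometry. One is the garden-hose model of Buhrman et al. (2013), where two separately chosen matchings carry out a computation. The other is the reduction of reachability to matching (Chandra et al., 1984).

Section 2 collects the geometry. Sections 3 and 4 treat two samples, and Section 5 treats one. The proofs are in Appendix A.

## 2 Billera-Holmes-Vogtmann Tree Spaces

### 2.1 Trees and Notation

The labels are $0,1,\dots,N$, where $0$ is the root. A *split* is a partition of the labels into two sides, each with at least two elements. We name it by either side. A *cherry* is a split with a side of size two. Two splits *cross*, written $e\times f$, if each side of $e$ meets each side of $f$.

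A tree $T$ is a set $E(T)$ of pairwise noncrossing splits with lengths $|s|_T>0$. It has at most $N-2$ splits. We put $|s|_T=0$ for $s\notin E(T)$ and $\|T\|^2=\sum_s|s|_T^2$. A split $s$ also denotes the tree whose only split is $s$, with length one. Each topology gives a Euclidean orthant, and $d$ is the intrinsic metric on the union $\mathbb T_N$ of these orthants.

### 2.2 Directions at the Star Tree

The space $\mathbb T_N$ is a Euclidean cone with apex $\star$. We identify the directions at $\star$ with the trees $\sigma$ of norm one, and write
$$\langle S,T\rangle=\tfrac12\big(\|S\|^2+\|T\|^2-d^2(S,T)\big)=\|S\|\,\|T\|\cos\angle_\star(S,T).$$
This expression is symmetric and positively homogeneous in each argument. The quadruple inequality (Sturm, 2003, Proposition 2.4) gives
$$|\langle S,T\rangle-\langle S',T\rangle|\le d(S,S')\,\|T\|. \tag{2}$$
For a single split (LNH, Section 2.3),
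$$-\langle s,T\rangle=\Big(\sum_{f\times s}|f|_T^2\Big)^{1/2}-|s|_T. \tag{3}$$

The following bounds express the duality between flows and vertex covers used by Owen and Provan (2011) and Miller et al. (2015). We include a direct proof.

**Lemma 2.1.** *Let $S,T\in\mathbb T_N$, and let $(e,f)$ range over the crossing pairs in $E(S)\times E(T)$.*

*(i) If $p_{ef},q_{ef}\ge0$ satisfy $\sum_fp_{ef}\le|e|_S^2$ and $\sum_eq_{ef}\le|f|_T^2$, then*
$$-\langle S,T\rangle\ge\sum_{e\times f}\sqrt{p_{ef}q_{ef}}-\sum_s|s|_S|s|_T.$$

*(ii) If $S$ and $T$ share no split, and numbers $r_s\ge0$ satisfy $r_er_f\ge1$ for all these pairs, then*
$$-\langle S,T\rangle\le\frac12\sum_{e\in E(S)}r_e|e|_S^2+\frac12\sum_{f\in E(T)}r_f|f|_T^2.$$

### 2.3 Stickiness

Let $\mathcal B_N$ be the set of distributions on $\{T:\|T\|\le1\}$. For $P\in\mathcal B_N$ put
$$g_P(\sigma)=\nabla_\sigma F_P(\star)=-\mathbb E_P\langle\sigma,T\rangle .$$
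A sample $\mathcal T$ is identified with its empirical distribution. Since $F_P(\lambda\sigma)=F_P(\star)+\lambda g_P(\sigma)+\lambda^2/2$, the Fréchet mean $\mu_P$ satisfies
$$\|\mu_P\|=\max\{0,-c(P)\}. \tag{4}$$
The condition $c(P)>0$ holds exactly when the mean stays at $\star$ under all small Wasserstein perturbations. It implies that the sample mean sticks (Lammers, Tran Van, Nye and Huckemann, 2023, Theorem 4).

Let $\kappa_P(e)=\mathbb E_P\sum_{f\times e}|f|_T^2$. Lemma 2.1(i) with $p_{ef}=q_{ef}=|e|_\sigma^2|f|_T^2$ yields
$$g_P(\sigma)\ge\sum_e|e|_\sigma^2\,\kappa_P(e)-\sum_e|e|_\sigma\,\mathbb E_P|e|_T. \tag{5}$$

Our two-sample lower bounds hold within the class of strongly sticky distributions
$$\mathcal S_N=\{P\in\mathcal B_N:c(P)\ge1/10\}.$$
To construct members of this class, draw a uniformly random subset of the labels. Let $U$ be the law of the split it defines, taken to be $\star$ if one side has fewer than two labels. For $P\in\mathcal B_N$ set $P^\circ=\frac34U+\frac14P$.

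**Lemma 2.2.** *Let $N\ge10$ and $P,Q\in\mathcal B_N$. Then $c(U)\ge0.49$ and $c(P^\circ)\ge0.11$. Moreover, $\Delta(P^\circ,Q^\circ)=\Delta(P,Q)/4$.*

## 3 The Number of Trees Needed by a Two-Sample Test

We observe independent samples $\mathcal T,\mathcal T'$ of $n$ trees each from $P$ and $Q$, and test $\mathcal H_0:P=Q$.

**Definition 3.1.** A test *resolves $\delta$ with $n$ trees* if, for all $P,Q\in\mathcal S_N$, it rejects with probability at most $1/3$ when $P=Q$, and with probability at least $2/3$ when $\Delta(P,Q)\ge\delta$.

### 3.1 The Test over All Directions

**Test 3.2** (The ideal test; LNH, Section 5.2). *Let $0<\alpha<1$ and $B+1\ge1/\alpha$. Compute $Z=\Delta(\mathcal T,\mathcal T')$. Compute the same statistic $Z_b$ for $B$ independent random divisions of the pooled sample into two halves. Reject if*
$$1+\#\{b:Z_b\ge Z\}\le\alpha(B+1).$$

**Theorem 3.3.** *Let $N\ge10$, $0<\delta\le1/8$ and $0<\beta<1$.*

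*(i) Test 3.2 has level $\alpha$. It has power at least $1-\beta$ against all $P,Q\in\mathcal B_N$ with $\Delta(P,Q)\ge\delta$, provided that*
$$n\ge\frac{128}{\delta^2}\Big(N\log\frac{48N}{\delta}+\log\frac{2(B+1)}{\beta}\Big).$$

*(ii) Every test that resolves $\delta$ with $n$ trees has $n\ge\lfloor N/4\rfloor/(128\,\delta^2)$.*

### 3.2 Tests Confined to the Observed Splits

Call a test *label-blind* if its rejection probability depends only on two things: the length of each observed split in each of the $2n$ trees, and which observed splits cross. The names of the splits are ignored.

The distance between two trees is determined by this information (Owen and Provan, 2011). Hence both substitutes of LNH, based on their direction sets $\Sigma_1$ and $\Sigma_2$, are label-blind. So is every test based on pairwise distances, including the Wasserstein test in their simulations.

**Proposition 3.4.** *For $N\ge10$, a label-blind test that resolves $1/10$ with $n$ trees has*
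$$n\ge\tfrac15\,(4/3)^{\lfloor N/2\rfloor/2}.$$

This leaves room for a better choice of directions, or for a different statistic altogether. The next section addresses both.

## 4 Two-Sample Testing in Polynomial Time

### 4.1 Angles Evaluate Permutation Programs

**Definition 4.1.** Let $W,L\ge2$, and let $\Gamma$ be a finite alphabet with at least two letters. A *permutation program* $\pi$ of width $W$ and length $L$ assigns a permutation $\pi_{t,\gamma}$ of $\{1,\dots,W\}$ to each $t\in\{1,\dots,L\}$ and $\gamma\in\Gamma$. For a word $u\in\Gamma^L$, put $f_\pi(u)=1$ if $\pi_{L,u_L}\circ\dots\circ\pi_{1,u_1}$ fixes the state $1$, and $f_\pi(u)=0$ otherwise.

**Theorem 4.2.** *Let $N\ge WL(|\Gamma|+1)+1$. In $\mathbb T_N$ there are trees $T_u$ of norm at most one, indexed by the words, and directions $\sigma_\pi$, indexed by the programs, such that*
$$\langle\sigma_\pi,T_u\rangle=-a+b\,f_\pi(u)\qquad\text{for all }\pi\text{ and }u.$$
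*The numbers $a$ and $b$ depend only on $W$ and $L$, and $b\ge1/(8WL^2)$. Each $T_u$ consists of $WL$ cherries of equal rational length and is computable from $u$ in polynomial time.*

The tree $T_u$ does not depend on the program. Maximizing over directions therefore searches all programs at once.

**Example 4.3.** Let $W=L=2$, and rescale all splits to length one. The crossing pairs of the two trees form two paths, each containing two cherries of $T_u$. If $f_\pi(u)=0$, each path contains two splits of $\sigma_\pi$, and $-\langle\cdot,\cdot\rangle=2+2$. If $f_\pi(u)=1$, the paths contain one and three such splits, and the value drops to $\sqrt2+\sqrt6\approx3.86$.

For a distribution $\nu$ on words, let $P_\nu=R^\circ$, where $R$ is the law of $T_u$ for $u\sim\nu$. A draw from $\nu$ can be converted efficiently into a draw from $P_\nu$. Lemma 2.2 and Theorem 4.2 give the following at once.

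**Corollary 4.4.** *With $N$ as above, $P_\nu\in\mathcal S_N$ for every $\nu$, and*
$$\Delta(P_\nu,P_{\nu'})\ge\frac1{32WL^2}\,\max_\pi\big|\mathbb E_\nu f_\pi-\mathbb E_{\nu'}f_\pi\big|.$$

### 4.2 The Statistical-Computational Gap

We consider two classes of tests.

A *statistical query test* (Kearns, 1998) may ask adaptively for the expectation, under $P$ or $Q$, of any measurable function $\phi:\mathbb T_N\to[-1,1]$. Each answer has error at most $\tau$, and the test must meet Definition 3.1 for all admissible answers. Evaluating a directional derivative is one such query, and $n$ trees typically provide $\tau\approx n^{-1/2}$.

An *efficient test* is any randomized algorithm that takes trees with rational edge lengths and runs in time polynomial in its input length. For this class we use two standard assumptions. In both, "distinguishes" means that the acceptance probabilities differ by at least $1/3$ for all large $m$.

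**(PRF)** There are functions $h_k:\{0,1\}^m\to\{0,1\}$, indexed by a random key $k$ and computed by circuits of fan-in two and depth $O(\log m)$, with the following property. No randomized polynomial-time algorithm distinguishes independent pairs $(x,h_k(x))$, with $x$ uniform, from independent uniform elements of $\{0,1\}^{m+1}$.

Naor and Reingold (2004) construct such functions if factoring Blum integers is hard, and also under the decisional Diffie–Hellman assumption.

**(XOR)** An *$L$-clause* is a word $((i_1,\beta_1),\dots,(i_L,\beta_L))$ with distinct $i_t\in\{1,\dots,m\}$ and bits $\beta_t$. It is satisfied by $k\in\{0,1\}^m$ if $\sum_t(k_{i_t}+\beta_t)$ is even. A *planted* clause is a uniform satisfied clause with probability $3/4$, and a uniform unsatisfied clause otherwise. The assumption is that for every $C$ there is $L\ge2$ such that no randomized polynomial-time algorithm distinguishes $m^C$ planted clauses, for a hidden uniform $k$, from $m^C$ uniform clauses.

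This is the sparse noisy parity assumption (see Alekhnovich, 2003; Feldman et al., 2018). It is conjectured to hold whenever $L>2C$.

**Theorem 4.5** (Main theorem).

*(i) Let $0<\delta\le1/512$, $L=\lfloor(128\,\delta)^{-1/2}\rfloor$ and $N\ge8L$. Every statistical query test that resolves $\delta$ with $q$ queries of error $\tau$ satisfies*
$$q/\tau^2\ge\big(N/(8L)\big)^L.$$

*(ii) Assume (PRF). For every $\varepsilon>0$ and $C\in\mathbb N$, no efficient test resolves $N^{-\varepsilon}$ with $N^C$ trees for all large $N$.*

*(iii) Assume (XOR). For every $C\in\mathbb N$ there is a constant $\delta>0$ such that no efficient test resolves $\delta$ with $N^C$ trees for all large $N$.*

For comparison, the ideal test needs $O(N^{1+2\varepsilon}\log N)$ trees in (ii) and $O(N\log N)$ trees in (iii). Part (i) is unconditional, and its bound becomes exponential in $N$ for $\delta=2/N^2$.

**Remark 4.6.** 1) Under (PRF), no efficient algorithm computes a number in $[N^{-C}Z,Z]$, where $Z$ is the statistic of Test 3.2. Indeed, take $\delta=1/N$ and a sufficiently large polynomial $n$. By the estimates in Section A.3, with high probability $Z<N^{-C}\delta/2$ when $P=Q$, and $Z>\delta/2$ when $\Delta\ge\delta$. The approximation would thus contradict (ii). Tang et al. (2026) use this type of argument for tensor norms.

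2) The hardness does not come from unresolved data. Multiply each observed tree by $1-\eta$, resolve it at random, and add to each coordinate a random positive length of at most $\eta/N$. This moves the tree by at most $2\eta$. By (2), it changes $c$ by at most $2\eta$ and $\Delta$ by at most $4\eta$. Hence Theorems 3.3(ii) and 4.5 also hold, with other constants, for distributions on fully resolved trees.

## 5 Minimizing the Directional Derivative

We now turn to a single sample. LNH (Section 4) give two algorithms that search for local minima of $g_{\mathcal T}$. The global problem is hard, even without the search among topologies.

**Theorem 5.1.** *It is NP-hard to compute $c(\mathcal T)$, even to inverse-polynomial additive accuracy, for samples in the unit ball with rational edge lengths. This remains true if $c(\mathcal T)>0$ is promised and an orthant containing a minimizer is given.*

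The purpose of the minimization is to establish that the mean is at $\star$, and this does not require the value of the minimum. We test
$$\mathcal H_0:c(P)\le0\qquad\text{against}\qquad\mathcal H_1:c(P)\ge\delta,$$
so that a rejection certifies stickiness of the population mean.

**Test 5.2** (For stickiness at the star tree). *Given a sample $\mathcal T$ of $n$ trees, $0<\delta\le1$ and $0<\alpha<1$, set*
$$\theta=\delta/2,\qquad\varepsilon=\frac{\theta^3}{4\sqrt N},\qquad J=\Big\lceil\frac{32\,nN}{\alpha\varepsilon^2}\Big\rceil.$$

1. *Compute the minimum $\kappa$ of $\kappa_{\mathcal T}(e)$ over all splits $e$ not observed in $\mathcal T$, with $\min\emptyset=\infty$.*
2. *For each observed split $s$, let $R_s$ be the equal mixture of $\mathcal T$ and the point mass at the tree $\theta s$. Compute Sturm's inductive mean $\hat\mu_s$ of $J$ independent draws from $R_s$.*

*Reject $\mathcal H_0$ if $\kappa\ge\theta^2$ and $\|\hat\mu_s\|<\varepsilon/4$ for all observed $s$.*

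**Theorem 5.3.** *Test 5.2 uses a number of arithmetic operations and square roots that is polynomial in $n$, $N$, $1/\delta$ and $1/\alpha$. There is an absolute constant $C_0$ such that, for $P\in\mathcal B_N$ and $n\ge C_0N\delta^{-6}\log(N/\alpha)$, both error probabilities are at most $\alpha$.*

## 6 Discussion

For a fixed separation, nearly linearly many trees suffice both to certify that a mean sticks and to detect a difference in directional derivatives. The first task can be carried out in polynomial time. Under the assumptions of Section 4.2, the second cannot. An efficient two-sample method must therefore give up power against some alternatives that the ideal test detects easily.

These are worst-case results. The distributions in the proofs are artificial, and efficient tests may well exist within coalescent or hybridization models. Two quantitative questions also remain open. We do not know whether the logarithm in Theorem 3.3 is needed. Nor do we know whether a single fixed $\delta$ defeats all polynomial sample sizes, since in Theorem 4.5(iii) the constant $\delta$ depends on the exponent.

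## A Proofs

### A.1 Proof of Lemma 2.1

(i) After increasing the $p_{ef}$ and $q_{ef}$, we may assume equality in the constraint of every split that occurs in a crossing pair. Such a split lies in exactly one of the two trees. Let $R$ be the set of remaining splits of $S$ and $T$. It contains all shared splits.

Define a map $\Phi$ from $\mathbb T_N$ to Euclidean space whose coordinates at $X$ are
$$|s|_X\quad(s\in R),\qquad\qquad\sqrt{p_{ef}}\,\frac{|e|_X}{|e|_S}-\sqrt{q_{ef}}\,\frac{|f|_X}{|f|_T}\quad(e\times f).$$
No orthant contains both members of a crossing pair. Hence $\Phi$ is 1-Lipschitz on each closed orthant, and therefore on $\mathbb T_N$. It follows that
$$\begin{aligned}d^2(S,T)&\ge\sum_{s\in R}(|s|_S-|s|_T)^2+\sum_{e\times f}\big(\sqrt{p_{ef}}+\sqrt{q_{ef}}\big)^2\\&=\|S\|^2+\|T\|^2-2\sum_s|s|_S|s|_T+2\sum_{e\times f}\sqrt{p_{ef}q_{ef}}.\end{aligned}$$

(ii) By continuity we may assume that all $r_s>0$. Shrink each $e\in E(S)$ linearly to zero during the time interval $[0,1/(1+r_e)]$. Grow each $f\in E(T)$ linearly from zero during $[r_f/(1+r_f),1]$. If $r_er_f\ge1$, then $e$ has vanished by the time $f$ appears. This therefore defines a path from $S$ to $T$ in $\mathbb T_N$. Its energy bounds its squared length, so
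$$d^2(S,T)\le\sum_e(1+r_e)|e|_S^2+\sum_f(1+r_f)|f|_T^2.\qquad\square$$

### A.2 Proof of Lemma 2.2

For a split $e$ with sides $X$ and $Y$,
$$\kappa_U(e)=(1-2^{1-|X|})(1-2^{1-|Y|})\ge\tfrac12-2^{1-N},\qquad\mathbb E_U|e|_T=2^{-N}.$$
Since $\sum_e|e|_\sigma\le\sqrt N$, inequality (5) gives $c(U)\ge\frac12-(2+\sqrt N)2^{-N}\ge0.49$. The other claims follow from $g_{P^\circ}=\frac34g_U+\frac14g_P$ and $g_P\ge-1$. $\square$

### A.3 Proof of Theorem 3.3

(i) Under $\mathcal H_0$ the variables $Z,Z_1,\dots,Z_B$ are exchangeable, which gives the level.

There are at most $(2N)^N$ maximal orthants. The directions in each have a $\delta/8$-net with at most $(24/\delta)^N$ points. Hence all directions have such a net with at most $(48N/\delta)^N$ points.

Condition on the pooled sample and fix $\sigma$. The numbers $\langle\sigma,T\rangle$ lie in $[-1,1]$. The difference between their means over two random halves is twice the deviation of one half from the pooled mean. By the inequality of Hoeffding (1963) for sampling without replacement, this difference has modulus at least $\delta/4$ with probability at most $2e^{-n\delta^2/128}$. By (2), the difference is 2-Lipschitz in $\sigma$. Thus
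$$\mathbb P(Z_b\ge\delta/2)\le2(48N/\delta)^Ne^{-n\delta^2/128}.$$
If $\Delta(P,Q)\ge\delta$, Hoeffding's inequality in a maximizing direction gives $\mathbb P(Z\le\delta/2)\le2e^{-n\delta^2/16}$. For the stated $n$, with probability at least $1-\beta$ we have $Z>Z_b$ for all $b$, and the test rejects.

(ii) We use a second moment argument of the kind used for planted partitions (Mossel et al., 2015). Put $m=\lfloor N/4\rfloor$ and $\varepsilon=8\delta$. Name $4m$ of the leaves $(i,a)$, with $1\le i\le2m$ and $a=\pm1$. Let $Q$ be uniform on the cherries $\{(i,a),(j,b)\}$ with $i\le m<j$. For $z\in\{\pm1\}^{2m}$, let $P_z$ have density $1+\varepsilon abz_iz_j$ with respect to $Q$.

The split $s_z=\{(i,z_i):i\le2m\}$ crosses such a cherry exactly when $abz_iz_j=-1$. By (3), $g_Q(s_z)=1/2$ and $g_{P_z}(s_z)=(1-\varepsilon)/2$. Hence $\Delta(P_z^\circ,Q^\circ)\ge\delta$.

Let $\Lambda$ be the density of $\mathbb E_zP_z^{\otimes n}$ with respect to $Q^{\otimes n}$, for uniform $z$. Let $X,Y$ be independent averages of $m$ random signs. Both are sub-Gaussian with variance proxy $1/m$. If $n\varepsilon^2\le m/2$, then
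$$\mathbb E_Q\Lambda^2=\mathbb E(1+\varepsilon^2XY)^n\le\mathbb Ee^{n\varepsilon^2XY}\le\mathbb Ee^{n^2\varepsilon^4X^2/(2m)}\le\Big(1-\frac{n^2\varepsilon^4}{m^2}\Big)^{-1/2}\le\sqrt{\tfrac43}.$$
The total variation distance is then at most $\frac12(\sqrt{4/3}-1)^{1/2}<1/3$. It cannot increase when each tree is independently replaced by a draw from $U$ with probability $3/4$, or when an independent sample from $Q^\circ$ is appended. No test can then separate $(Q^\circ,Q^\circ)$ from all the pairs $(P_z^\circ,Q^\circ)$ as Definition 3.1 requires. Thus $n>m/(2\varepsilon^2)$. $\square$

### A.4 Proof of Proposition 3.4

Fix a set $K$ of $k=\lfloor N/2\rfloor$ leaves. Define $V$ like $U$, using a uniformly random subset of $K$. No such split crosses $K$, so $g_V(K)\le0$ by (3). Since $U^\circ=U$, Lemma 2.2 gives $\Delta(V^\circ,U)\ge0.49/4>1/10$.

Under both $(V^\circ,U)$ and $(U,U)$, the $2n$ random subsets have independent uniform intersections with $K$. Any two of them fail to cross with probability at most $4(3/4)^k$. Outside an event of probability at most $\eta=8n^2(3/4)^k$, the data therefore consist of $2n$ pairwise crossing splits of length one.

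A label-blind test has the same rejection probability on all such data. Its overall rejection probabilities in the two cases thus differ by at most $\eta$. This forces $\eta\ge1/3$, which gives the bound. $\square$

### A.5 Proof of Theorem 4.2

*Step 1: the trees.* We use one leaf $o$ and the leaves $(t,j,\gamma)$, where $1\le t\le L$, $1\le j\le W$ and $\gamma\in\Gamma\cup\{*\}$. Let $T_u'$ consist of the disjoint cherries
$$C_{t,j}=\{(t,j,*),(t,j,u_t)\},$$
each of length one. For $0\le t\le L$ define
$$K_{t,j}=\{(t,i,\gamma):\gamma\in\Gamma,\ \pi_{t,\gamma}(i)=j\}\cup\{(t+1,j,*)\}.$$
Here the first set is omitted for $t=0$ and the second for $t=L$. Add $o$ to $K_{0,1}$.

Let $S_\pi$ consist of $K_{0,1}$, $K_{L,1}$ and all $K_{t,j}$ with $1\le t<L$, each of length one. These sets are disjoint and have at least two elements each, so $S_\pi$ is a tree. Its squared norm is $W(L-1)+2\le WL$.

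*Step 2: the crossing graph.* The cherry $C_{t,j}$ has one leaf in $K_{t-1,j}$ and the other in $K_{t,\pi_{t,u_t}(j)}$. It crosses those of these two sets that are splits of $S_\pi$, and it is disjoint from all the others. In particular, the two trees share no split.

Since each $\pi_{t,u_t}$ is a permutation, the graph of crossing pairs is a disjoint union of $W$ paths. Each path follows the run of the program from one initial state. It contains $L$ cherries, and $L-1$ splits $K_{t,j}$ with $1\le t<L$. In addition, it contains $K_{0,1}$ if the run starts in state $1$, and $K_{L,1}$ if the run ends in state $1$.

*Step 3: the angle.* Consider a path with $\ell\in\{L-1,L,L+1\}$ splits of $S_\pi$. We claim that its edges carry weights $z_{ef}\ge0$ which sum to $1/\ell$ at each split of $S_\pi$ and to $1/L$ at each cherry.

If $\ell=L$, put weight $1/L$ on the edges of the perfect matching. Otherwise write the path as $v_0w_1v_1\dots w_hv_h$, where $h=\min(\ell,L)$, and take
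$$z(v_{i-1}w_i)=\frac{h+1-i}{h(h+1)},\qquad z(w_iv_i)=\frac{i}{h(h+1)}.$$
The sums are $1/h$ at each $w_i$ and $1/(h+1)$ at each $v_i$, as claimed.

In Lemma 2.1(i), take $p_{ef}=\ell z_{ef}$ and $q_{ef}=Lz_{ef}$ on each path. In Lemma 2.1(ii), take $r=\sqrt{L/\ell}$ on its splits from $S_\pi$ and $r=\sqrt{\ell/L}$ on its cherries. The path contributes $\sqrt{\ell L}$ to both bounds. Therefore
$$-\langle S_\pi,T_u'\rangle=(W-2)\sqrt{L(L-1)}+\begin{cases}2L&\text{if }f_\pi(u)=0,\\ \sqrt{L(L-1)}+\sqrt{L(L+1)}&\text{if }f_\pi(u)=1.\end{cases}$$
Since $\sqrt{1-x}+\sqrt{1+x}\le2-x^2/4$ on $[0,1]$, the first value exceeds the second by at least $1/(4L)$.

Finally, set $\sigma_\pi=S_\pi/\|S_\pi\|$ and $T_u=T_u'/\lceil\sqrt{WL}\,\rceil$. This divides both values by a number that depends only on $W$ and $L$ and is at most $2WL$. $\square$

### A.6 Proof of Theorem 4.5

(i) We combine Corollary 4.4 with the Parseval argument of Blum et al. (1994). Let $\ell\ge1$ be maximal with $4L2^\ell\le N$, so that $2^\ell>N/(8L)$. Take $W=2$ and $\Gamma=\mathbb F_2^\ell$. Then $N\ge2L(2^\ell+1)+1$, and words are vectors in $\mathbb F_2^{\ell L}$.

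Let $\nu$ be uniform on all words. For $k\ne0$, let $\nu_k$ be uniform on $\{u:k\cdot u=0\}$. Consider the program in which $\pi_{t,\gamma}$ swaps the two states exactly when $k_t\cdot\gamma=1$. It has $f_\pi(u)=1$ exactly when $k\cdot u=0$. Hence
$$\Delta(P_{\nu_k},P_\nu)\ge\frac1{128L^2}\ge\delta.$$

For a query $\phi$, put $\psi(u)=\phi(T_u)$. Then
$$\mathbb E_{P_{\nu_k}}\phi-\mathbb E_{P_\nu}\phi=\tfrac14\,\mathbb E_\nu\big[(-1)^{k\cdot u}\psi(u)\big].$$
By Parseval's identity, this exceeds $\tau$ in modulus for at most $1/(16\tau^2)$ keys $k$.

Answer each query by its $P_\nu$-expectation whenever that answer is admissible, and exactly otherwise. Fix the internal randomness of the test. Its runs on $(P_\nu,P_\nu)$ and $(P_{\nu_k},P_\nu)$ then coincide for all but $q/(16\tau^2)$ keys. Averaging over the randomness and the key gives
$$\frac{q}{16\tau^2}\ge\frac{2^{\ell L}-1}{3}.$$
Hence $q/\tau^2\ge2^{\ell L}\ge(N/(8L))^L$.

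(ii) We use the following theorem of Barrington (1989). For a Boolean circuit of fan-in two and depth $D$, there is a sequence of at most $4^D$ instructions, each of which reads one input bit and accordingly applies one of two permutations of five states. Their product is the identity if the circuit outputs $0$, and a 5-cycle otherwise.

The predicate $y\ne h_k(x)$ has a circuit of depth $D=O(\log m)$, with $D$ independent of $k$. Let $u(x,y)$ be the binary word obtained by writing $(x,y)$ down $4^D$ times. Its length $L=(m+1)4^D$ is polynomial in $m$. Let the $i$-th instruction read its bit from the $i$-th copy, and use identity permutations at all other positions. This gives a program of width five with $f_\pi(u(x,y))=1$ exactly when $y=h_k(x)$.

Let $\nu_k$ be the law of $u(x,h_k(x))$ for uniform $x$, and let $\nu$ be the law of $u(x,y)$ for uniform $(x,y)$. Choose $N$ polynomial in $m$ with $N\ge15L+1$ and $N^\varepsilon\ge320L^2$. By Corollary 4.4, for every key,
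$$\Delta(P_{\nu_k},P_\nu)\ge\frac1{320L^2}\ge N^{-\varepsilon}.$$

Suppose that a test as in (ii) exists. Given $N^C$ pairs $(x,y)$, convert each into $T_{u(x,y)}$, and replace it by a draw from $U$ with probability $3/4$. Simulate a second sample from $P_\nu$ and run the test. All this takes time polynomial in $m$ and does not use the key.

If the pairs are uniform, both samples have law $P_\nu$, and the test rejects with probability at most $1/3$. If $y=h_k(x)$, the first sample has law $P_{\nu_k}$, and the test rejects with probability at least $2/3$. This contradicts (PRF).

(iii) Take the $L$ that (XOR) provides for the exponent $C+1$. Let $W=2$, $\Gamma=\{1,\dots,m\}\times\{0,1\}$ and $N=2L(2m+1)+1$. Let $\pi_{t,(i,\beta)}$ swap the two states exactly when $k_i+\beta$ is odd.

Then $f_\pi$ is the indicator of the clauses satisfied by $k$. Its mean is $3/4$ for planted clauses and $1/2$ for uniform ones. Corollary 4.4 gives separation at least $\delta=1/(256L^2)$, which does not depend on $m$. Since $N^C\le m^{C+1}$ for large $m$, the reduction in (ii) turns the supposed test into an algorithm that contradicts (XOR). $\square$

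### A.7 Proof of Theorem 5.1

We reduce from CLIQUE. Let $G$ be a graph on $\{1,\dots,m\}$ with $m\ge5$, and let $2\le k\le m$. Write $e(A)$ for the number of edges inside $A$, and let $e_k=\max_{|A|=k}e(A)$. Put $\varepsilon=1/(2m^3)$ and $\zeta=\varepsilon/(5m)$.

*Step 1: a function on one orthant.* For $x\in[0,\infty)^m$ let
$$H(x)=k\max_ix_i+\sum_ix_i-\varepsilon\sum_{ij\in G}\min(x_i,x_j),\qquad h=\min_{A\ne\emptyset}\frac{k+|A|-\varepsilon e(A)}{\sqrt{|A|}}.$$
If $|A|=j\ne k$, then
$$k+j-2\sqrt{kj}=(\sqrt k-\sqrt j)^2\ge\frac1{4m}\ge\varepsilon e(A),$$
so the ratio for $A$ is at least $2\sqrt k$. Hence $h=2\sqrt k-\varepsilon e_k/\sqrt k\ge1$. Knowing $h$ to within $2\zeta$ thus determines $e_k$.

With $A_t=\{i:x_i>t\}$, we have $H(x)=\int_0^\infty H(1_{A_t})\,\mathrm dt$ and $\|x\|\le\int_0^\infty\sqrt{|A_t|}\,\mathrm dt$. Therefore $\min_{\|x\|=1}H(x)=h$.

*Step 2: realizing $H$ by trees.* Take $N=3m$ leaves $a_i,b_i,v_i$. Let $X(x)$ be the tree with length $x_i$ on the cherry $K_i=\{a_i,b_i\}$, and put $\lambda=m^{-3}$. For a set $I$ with $|I|\ge2$, let $T_I$ consist of the cherries $\{a_i,v_i\}$, $i\in I$, with length one, and the split $\{b_i:i\in I\}$ with length $\lambda$. Then
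$$\big(\sqrt{1+\lambda^2}-1\big)\max_{i\in I}x_i\ \le\ -\langle X(x),T_I\rangle-\sum_{i\in I}x_i\ \le\ \frac{\lambda^2}2\max_{i\in I}x_i. \tag{6}$$

To verify (6), assume by continuity that all $x_i>0$. For the lower bound use Lemma 2.1(i). Assign the whole squared length of $\{a_i,v_i\}$ to its pair with $K_i$, and that of $\{b_i:i\in I\}$ to its pair with a longest $K_i$, $i\in I$. At each $K_i$, divide $x_i^2$ in proportion to these values $q_{ef}$. For the upper bound use Lemma 2.1(ii). For $i\in I$ take $r=1/x_i$ on $K_i$ and $r=x_i$ on $\{a_i,v_i\}$. Take $r=\max_{i\in I}x_i$ on $\{b_i:i\in I\}$, and $r=0$ elsewhere.

Since $-\min(x_i,x_j)=\max(x_i,x_j)-x_i-x_j$, the function $H$ is a linear function plus $\sum_Iw_I\max_{i\in I}x_i$. Here $I$ is either the full vertex set, with $w_I=k$, or an edge, with $w_I=\varepsilon$. By (6), the trees $(2w_I/\lambda^2)T_I$ reproduce these maxima up to linear terms, with total error at most
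$$(m+1)\lambda^2\|x\|/4\le\zeta\|x\|.$$
The linear terms can be corrected freely, because by (3) the single splits $\{a_i,v_i\}$ and $K_i$ contribute $x_i$ and $-x_i$ respectively.

We thus obtain in polynomial time a list $\mathcal T_1$ such that $G_1(S)=-\sum_{T\in\mathcal T_1}\langle S,T\rangle$ satisfies
$$h_1:=\min_{\|x\|=1}G_1(X(x))\in[h-\zeta,h+\zeta].$$
Let $\Lambda\ge\sum_{T\in\mathcal T_1}\|T\|$ be a polynomially bounded integer. Then $G_1$ is $\Lambda$-Lipschitz by (2), and $0<h_1\le\Lambda$.

*Step 3: excluding other directions.* Call the $M=2m+1$ sets $K_i$, $\{v_i\}$ and $\{0\}$ *blocks*. Let $\mathcal T_2$ list the unions of two blocks, as splits of length one, and define $G_2$ from $\mathcal T_2$ in the same way as $G_1$. Then $G_2(X(x))=0$.

Let $\sigma$ be a direction with lengths $x_i$ on the $K_i$, and suppose that its other splits have total norm $\rho>0$. We show that $G_2(\sigma)\ge\rho$.

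Let $Y|Y'$ be a split other than the $K_i$. Each side meets at least two blocks, and one side, say $Y'$, meets at least $M/2$ blocks. Fix two blocks $D,D'$ that meet $Y$. For every further block $D''$ that meets $Y'$, the union $D\cup D''$ crosses $Y|Y'$. So $Y|Y'$ is crossed by at least $M/2-2$ members of $\mathcal T_2$.

The members of $\mathcal T_2$ that occur in $\sigma$ are disjoint, so there are at most $M/2$ of them. We now use (3), the inequality $\sqrt y\ge y/\rho$ for $0\le y\le\rho^2$, and Cauchy–Schwarz. As $M\ge11$, they give
$$G_2(\sigma)\ge\big(M/2-2-\sqrt{M/2}\big)\rho\ge\rho.$$
Since $d(\sigma,X(x))=\rho$, it follows that
$$G_1(\sigma)+2\Lambda G_2(\sigma)\ge h_1\|x\|-\Lambda\rho+2\Lambda\rho\ge h_1(\|x\|+\rho)\ge h_1.$$
Hence the minimum of $G_1+2\Lambda G_2$ over all directions is $h_1$, and it is attained in the closed orthant of the $K_i$.

Let $\mathcal T$ consist of $\mathcal T_2$ and the trees of $\mathcal T_1$ divided by $2\Lambda$. It lies in the unit ball, and $c(\mathcal T)=h_1/(2\Lambda|\mathcal T|)>0$. Computing this number to within $\zeta/(2\Lambda|\mathcal T|)$ decides whether $G$ has a $k$-clique. $\square$

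### A.8 Proof of Theorem 5.3

*Running time.* Step 2 of the test needs at most $nNJ$ geodesics, each computable in polynomial time (Owen and Provan, 2011).

For Step 1, let $w_f$ be the sample mean of $|f|_T^2$. Form the hypergraph that has both sides of each observed split $f$ as hyperedges of weight $w_f$. An unobserved split $e$ cuts both of these hyperedges if $e\times f$, and exactly one otherwise. Its cut weight is therefore $\kappa_{\mathcal T}(e)+\sum_fw_f$. The cut weight can be minimized, with the sides of any given labels prescribed, by a maximum flow computation (Lawler, 1973).

It remains to exclude the $O(nN)$ indicator vectors that describe observed splits or have a side with fewer than two labels. Every other vector has a shortest prefix that is not a prefix of an excluded vector. There are $O(nN^2)$ such prefixes, and none of their completions is excluded. One minimum cut for each prefix therefore yields $\kappa$.

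*Claim 1: if $c(\mathcal T)\ge\theta$, then $\kappa\ge\theta^2$ and every $R_s$ has mean $\star$.* For unobserved $e$, formula (3) and Jensen's inequality give $\theta\le g_{\mathcal T}(e)\le\sqrt{\kappa_{\mathcal T}(e)}$. Moreover,
$$2g_{R_s}(\sigma)=g_{\mathcal T}(\sigma)-\theta\langle\sigma,s\rangle\ge0,$$
so (4) applies.

*Claim 2: if $c(\mathcal T)\le\varepsilon$, then $\kappa<\theta^2$ or some $R_s$ has a mean of norm at least $\varepsilon/2$.* Choose $\sigma$ with $g_{\mathcal T}(\sigma)\le\varepsilon$. If some observed $s$ has $|s|_\sigma\ge2\varepsilon/\theta$, then $g_{R_s}(\sigma)\le-\varepsilon/2$, and (4) applies. Otherwise the observed splits of $\sigma$ have total norm $\eta\le2\varepsilon\sqrt N/\theta=\theta^2/2\le1/8$. Then (5) and Cauchy–Schwarz give $\varepsilon\ge(1-\eta^2)\kappa-\eta$. Since $\varepsilon\le\theta^2/8$, this implies $\kappa<\theta^2$.

*Error probabilities.* The inductive mean of $J$ independent draws has expected squared distance at most $V/J$ from the Fréchet mean, where $V$ is the variance (Sturm, 2003, Theorem 4.7 and its proof). Here $V\le1$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$ every $\hat\mu_s$ is at distance less than $\varepsilon/4$ from the mean of $R_s$. On this event the test rejects if $c(\mathcal T)\ge\theta$, and does not reject if $c(\mathcal T)\le\varepsilon$.

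Under $\mathcal H_0$, Hoeffding's inequality in one direction with $g_P(\sigma)\le0$ gives
$$\mathbb P\big(c(\mathcal T)>\varepsilon\big)\le e^{-n\varepsilon^2/2}.$$
Under $\mathcal H_1$, the same inequality on the net of Section A.3, together with (2), gives
$$\mathbb P\big(c(\mathcal T)<\theta\big)\le(48N/\delta)^Ne^{-n\delta^2/32}.$$
Both bounds are at most $\alpha/2$ when $n\ge C_0N\delta^{-6}\log(N/\alpha)$ for a sufficiently large absolute constant $C_0$. $\square$
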